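# On the Rate of Rank Collapse in Transformers with Residual Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stacked self-attention layers tend to make all tokens equal. Dong, Cordonnier and Loukas showed that this rank collapse can be doubly exponentially fast without residual connections, and posed a tight lower bound in their presence as an open challenge. We resolve this challenge. Suppose that the query-key matrices have norm at most $a$ and that the value matrices of each layer have total norm at most $w$. If $w<1$, then for every non-collapsed input the smallest token diameter attainable at depth $L$ is $(1+o(1))\sqrt{2/(awL)}$. At $w=1$ it is $\exp(-\Theta(4^L))$, and for $w>1$ it is eventually zero. In dimension at least three, an arbitrarily small Gaussian perturbation of the output projections restores the $L^{-1/2}$ bound for bounded weights of any size. We also determine the exact exponential rates under causal masking and under normalization. Finally, at random initialization, we bound the diameter and the smallest singular value at all depths simultaneously, at finite width.

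**Index Terms**—Transformer, residual connections, rank collapse, lower bounds, conditioning.

## I. Introduction

Transformers [1] build their representations by repeatedly averaging tokens. Averaging reduces the differences between tokens, so a deep model risks mapping an entire sequence to copies of one vector. Dong et al. [2] named this failure rank collapse and identified residual connections as the main defence against it. Their lower bound for residual networks exhibits weights that avoid collapse, such as zero value matrices. They then wrote [2, Sec. 3.1]: "A tight lower bound to the residual in the presence of skip connections is highly nontrivial, and we pose it as an open challenge to the community."

Later work has examined the effect of collapse on gradients [3], the roles of masks and normalization [4], clustering in continuous depth [5], [6], and joint limits of depth and width [7]. Lower bounds are less developed. Cirrincione [9] studies generic rank preservation, which gives no rate. Multiplying per-layer estimates, as in [10], gives bounds that decay exponentially when the layers have a fixed size.

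The closest result is due to Arangath Joseph et al. [8]. They prove an exponential lower bound for normalized attention and state space models with a scaled residual connection. Their requirement on the initial token diversity grows exponentially with depth, so for fixed parameters it covers only finitely many layers. To our knowledge, the rate asked for in [2] has remained unknown.

Our starting point is an observation that Qin et al. [11] made while analyzing gradient descent on a single layer. When softmax degenerates to uniform averaging, the attention output has rank one, and the residual path supplies the conditioning. We use the fact that a network approaching collapse enters this regime by itself. Its attention rows become nearly equal, so the attention branch nearly translates all tokens by one vector, and their differences survive along the residual path. The mechanism that accelerates collapse without residual connections therefore slows it down when they are present.

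**Our contribution:** We determine the worst-case rate of collapse in the model of [2], for every input and every weight budget (Theorem 1). Below a sharp threshold the rate is $L^{-1/2}$, with an exact constant that does not depend on the sequence length, dimension or number of heads. We characterize all reachable outputs (Corollary 1). For the normalized attention model of [8], we give tight bounds at every depth, with no requirement on the initial diversity (Theorem 2). We then remove the weight threshold for perturbed weights (Theorem 3), and control the smallest singular value at initialization for arbitrary depth (Theorem 4).

### A. Notation

Vectors are rows, except for the all-ones column $\mathbf 1$. The $i$-th row of $X$ is $x_i$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_{\min}$ for the smallest singular value. For a matrix $Y$ of full row rank, $\operatorname{vol}(Y)=\det(YY^\top)^{1/2}$. Asymptotic notation refers to $L\to\infty$ with the input and all other parameters fixed.

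## II. Problem Setting

We use the self-attention network with residual connections of [2]. An input $X^{(0)}=X\in\mathbb R^{M\times d}$ with $M$ tokens evolves by

$$X^{(l+1)}=X^{(l)}+\mathrm{Attn}_l(X^{(l)}),\qquad l=0,\dots,L-1. \tag{1}$$

Each layer has its own parameters. The ingredients are as follows.

- **Self-Attention Mechanism:** With $H$ heads and the row-wise softmax $\phi_s$,
$$\mathrm{Attn}(X)=\sum_{h=1}^H\phi_s\big((XA_h+\mathbf 1c_h)X^\top\big)XW_h+\mathbf 1b. \tag{2}$$
Here $A_h=W_{Q,h}W_{K,h}^\top/\sqrt{d_{QK}}$ and $W_h=W_{V,h}W_{O,h}$. The vector $c_h=b_{Q,h}W_{K,h}^\top/\sqrt{d_{QK}}$ comes from the query bias. As in [2], the biases are unconstrained.

- **Layer Strength:** We set $\gamma_l=\sum_h\|A_h\|\|W_h\|$, evaluated in layer $l$. We also write $\Gamma_L=\sum_{l<L}\gamma_l$ and $\bar\gamma_L=\max_{l<L}\gamma_l$.

- **Measure of Collapse:** The token diameter is $D(X)=\max_{i,j}\|x_i-x_j\|$, and $D_l=D(X^{(l)})$. The quantity called the residual in [2] is $R(X)=\min_x\|X-\mathbf 1x\|_{1,\infty}$, where $\|\cdot\|_{1,\infty}=\sqrt{\|\cdot\|_1\|\cdot\|_\infty}$.

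The two measures are equivalent:

$$D(X)/\sqrt2\le R(X)\le (M\sqrt d)^{1/2}D(X). \tag{3}$$

The first inequality holds because $\|\cdot\|_{1,\infty}$ dominates the spectral norm. The second follows by taking $x=x_1$. We assume $D_0>0$ throughout.

## III. Rank Collapse Analysis

We first consider the worst case over bounded weights.

**Assumption 1** (Weight budget). *There are $a,w>0$ such that every layer satisfies $\max_h\|A_h\|\le a$ and $\sum_h\|W_h\|\le w$.*

Let $D_L^\star(X)$ be the infimum of $D_L$ over all networks (1) satisfying Assumption 1. This is the best possible lower bound for the input $X$.

**Theorem 1.** *Let $d\ge2$, and let $X$ be any input with $D(X)>0$.*

*(i) If $w<1$, every network satisfying Assumption 1 obeys*

$$D_L\ge\Big(D_0^{-2}+\frac{awL}{2(1-w)^2}\Big)^{-1/2}\quad\text{for all }L. \tag{4}$$

*Moreover,*

$$\lim_{L\to\infty}\sqrt L\,D_L^\star(X)=\sqrt{\frac{2}{aw}}. \tag{5}$$

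*(ii) If $w=1$, then $\log(1/D_L^\star(X))=\Theta(4^L)$.*

*(iii) If $w>1$, then $D_L^\star(X)=0$ for all sufficiently large $L$.*

The proof is in Appendices A–C. By (3), the same three rates hold for $R$, which answers the question of [2]. If $w<1$ and some token occurs exactly once in $X$, the infimum of $\sqrt{awL}\,R(X^{(L)})$ lies between $1-o(1)$ and $\sqrt2+o(1)$.

For comparison, multiplying per-layer estimates gives $(1-w)^LD_0$. With $a=D_0=1$, $w=1/2$ and $L=100$, that bound is $2^{-100}$, whereas (4) is about $0.1$. Part (iii) also shows that a bound on the product $aw$ alone, which is the type of hypothesis used in [2], cannot rule out exact collapse, however small the product is.

### A. Reachable Outputs

One might hope that small weights also protect the rank of the token matrix. The construction behind Theorem 1 shows that they do not.

**Corollary 1.** *Let $d\ge2$ and $w\le1$. A matrix $Y$ is the output on $X$ of some finite network satisfying Assumption 1 if and only if $D(Y)>0$ and $y_i=y_j$ whenever $x_i=x_j$.*

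In particular, arbitrarily small weights can turn any input into a rank-one matrix with two distinct rows. No positive worst-case bound at all depths is possible for any singular value after the first.

### B. Masks, Normalization and Feedforward Networks

We next consider three variants of (1).

- A *masked* layer may replace its softmax matrices by arbitrary row-stochastic matrices. This includes causal attention.
- A *normalized* network, as in [4], [8], has unit input rows and $b=0$, and rescales each row to unit length after every layer.
- A *feedforward* sub-layer applies $x\mapsto x+f_l(x)$ to each token after layer $l$, where $f_l$ is $\lambda$-Lipschitz and $0<\lambda<1$.

**Theorem 2.** *Under Assumption 1 with $w<1$, the following bounds hold for all $L$.*

| Case | Modification of (1) | Lower bound on $D_L$ |
|---|---|---|
| (i) | masked | $(1-w)^LD_0$ |
| (ii) | masked and normalized | $\big(\frac{1-w}{1+w}\big)^LD_0$ |
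| (iii) | normalized | $(1+w)^{-L}\big(D_0^{-2}+\frac{2a}{(1-w)^3}\big)^{-1/2}$ |
| (iv) | feedforward | $(1-\lambda)^L\big(D_0^{-2}+\frac{aw}{2\lambda(1-w)^2}\big)^{-1/2}$ |

*For $d\ge2$, each bound is tight on a two-token input, up to a factor independent of $L$. In (i) and (ii), the causal mask suffices for tightness.*

Appendix D proves the bounds, and Section IV proves tightness. Case (i) is the familiar product bound, included for comparison. It shows that a causal mask changes the worst-case rate from polynomial to exponential.

In a normalized network, multiplying the residual path by $\beta>0$ is equivalent to replacing $w$ by $w/\beta$. Hence $\beta>w$ suffices for a positive bound at every depth. Section IV shows that this condition is also necessary under a causal mask.

### C. A Probabilistic Perspective on Residual Connections

The collapse in Theorem 1(iii) requires an exact cancellation. In the spirit of smoothed analysis [12], we ask whether it survives a small perturbation. Let $F_l$ be the concatenated head outputs of layer $l$, and let $W_O^{(l)}$ be its stacked output projections, so that

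$$X^{(l+1)}=X^{(l)}+F_lW_O^{(l)}+\mathbf 1b_l. \tag{6}$$

**Assumption 2** (Perturbed output projections). *We have $W_O^{(l)}=\overline W_l+\sigma G_l/\sqrt d$, where $\sigma>0$, $\|\overline W_l\|\le\bar w$, and the $G_l$ are independent standard Gaussian matrices. The matrix $\overline W_l$ and all other parameters of layer $l$ may depend on $X$, on $G_0,\dots,G_{l-1}$, and on randomness independent of all the $G$'s.*

**Theorem 3.** *Consider (1) under Assumption 2, and put $K^2=e(1+\bar w^2/\sigma^2)$. For $L\ge1$, $\eta\in(0,1)$ and $\varepsilon\in(0,2]$, with probability at least $1-\eta$,*

$$D_L^{-2}\le\max\Big\{D_0^{-2},\ \frac{K^2\bar\gamma_L}{\varepsilon}\Big(\frac L\eta\Big)^{2/d}\Big\}+\frac{1+\varepsilon}{2}\Gamma_L. \tag{7}$$

*If $d\ge3$ and the matrices $A_h$ and $W_{V,h}$ are uniformly bounded, then almost surely*

$$D_L^{-2}\le\tfrac12\Gamma_L+o(L)=O(L).$$

The proof is in Appendix E. Thus the $L^{-1/2}$ law holds for bounded weights of any size, even when an adversary chooses each layer after seeing the earlier perturbations.

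At initialization we have $\overline W_l=0$, and more is true. The next result allows $F_l$ to be *any* function of the information available before $G_l$ is drawn. It therefore covers masks, feedforward sub-layers, normalization inside the branch, and arbitrary branch scalings.

**Theorem 4.** *Consider (6) under Assumption 2 with $\overline W_l=0$. Fix $T\in\mathbb R^{k\times M}$ such that $T\mathbf 1b_l=0$ for all $l$. Put $Y_l=TX^{(l)}$, assume $Y_0$ has rank $k$, and let $t\in(0,1)$.*

*(i) If $d\ge k+2$, then*

$$\mathbb P\Big(\inf_{l\ge0}\operatorname{vol}(Y_l)\le t\operatorname{vol}(Y_0)\Big)\le t^{d-k-1}.$$

*In particular, $\mathbb P(\inf_lD_l\le tD_0)\le t^{d-2}$ for $d\ge3$.*

*(ii) Let $n=d-k-2\ge2$ and $\sigma_0=\sigma_{\min}(Y_0)$. With probability at least $1-t^n$, simultaneously for all $l$,*

$$\sigma_{\min}(Y_l)\ge\frac t3\sqrt{\frac nd}\;\sigma_0\Big(\frac{\sigma_0}{\|Y_l\|}\Big)^{\frac{k-1}{d-k-1}}. \tag{8}$$

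The proof is in Appendix F. With zero output biases and $T=I$, (8) controls the singular value that appears in the convergence rate of [11], now at every depth. When $d\gg M$ the exponent is close to zero, so growth of the largest singular value has little effect on the smallest.

## IV. Worked Examples

This section proves the remaining tightness claims by direct calculation. All examples have two tokens and one head, with $W_V=I$ and $b=0$.

**Theorem 2.** Take $x_1=(\cos\psi,\sin\psi)$ and $x_2=(\cos\psi,-\sin\psi)$ with $0<\psi<\pi/2$. Let $A=0$ and $W=\operatorname{diag}(w,-w)$, padding with zeros if $d>2$.

Under the causal mask, set $c=(0,-\theta)$ in every layer and let $\theta\to\infty$ with $L$ fixed. In the limit each token attends to itself, and each layer maps $X$ to $X(I+W)$. Without normalization, this multiplies $D$ by $1-w$. With normalization, it multiplies $\tan\psi$ by $(1-w)/(1+w)$. Since $D=2\sin\psi\le2\tan\psi$, cases (i) and (ii) are tight. At $w=1$ the same limit collapses the tokens in one layer, so $w<1$ is necessary in both cases.

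Without a mask, take $c=0$. Each normalized layer divides $\tan\psi$ by $1+w$, which matches (iii). For (iv), take $W=0$ and $f_l(x)=-\lambda x$.

**Theorem 3.** Take $x_2=-x_1$, $A=4I$ and $c=0$. The tokens remain opposite, and their difference satisfies

$$\delta_{l+1}=\delta_l\big(I+\tau_lW_O^{(l)}\big),\qquad\tau_l=\tanh(D_l^2). \tag{9}$$

With $\overline W_l=-I/2$ and $\sigma=1/2$, the conditional mean of $D_{l+1}^2$ is $D_l^2(1-\tau_l+\tau_l^2/2)\le D_l^2(1-\tau_l/2)$. Let $m_l=\mathbb ED_l^2$. Since $\tanh y\ge y/(1+y)$ and $y^2/(1+y)$ is convex,

$$m_{l+1}\le m_l-\frac{m_l^2}{2(1+m_l)}.$$

Thus $1/m_l$ increases by at least $1/(2(1+m_0))$ per layer, and $\mathbb ED_L^2\le2(1+D_0^2)/L$. The order $L^{-1/2}$ cannot be improved.

**Theorem 4.** Use (9) with $\overline W_l=0$ and $d\ge3$. We may realize $\delta_l$ as $B(s_l)$, where $B$ is Brownian motion started at $\delta_0$, $s_0=0$, and $s_{l+1}=s_l+\sigma^2\tau_l^2D_l^2/d$.

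For $0<t'<t$, the path reaches radius $t'D_0$ with probability $(t')^{d-2}$. Up to that time it is bounded and bounded away from zero, so the time steps lie between two path-dependent positive multiples of $\sigma^2$. For all small $\sigma$, some sample therefore falls within radius $tD_0$. Fatou's lemma and $t'\uparrow t$ show that the bound $t^{d-2}$ is attained in the limit $\sigma\to0$.

## V. Conclusion

With residual connections, the worst-case rate of rank collapse in the model of [2] is $L^{-1/2}$ below the threshold $w=1$. Above the threshold exact collapse is possible, but in dimension at least three any Gaussian perturbation of the output projections restores the polynomial bound. Causal masks, normalization and feedforward sub-layers each permit exponential decay, at the rates in Theorem 2. Our extremal networks use layer-dependent weights and query biases. We have not determined the optimum for each input when the weights are tied or the biases are removed.

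## Appendix A: One-Layer Derivations

**General layers.** Let $D=D(X)$, and let $y_i$ be the $i$-th row of $\mathrm{Attn}(X)$. In head $h$, the logits of rows $i$ and $j$ differ at position $k$ by $(x_i-x_j)A_hx_k^\top$. As $k$ varies, this quantity stays in an interval of length $\|A_h\|D^2$. Lemma 1 gives

$$\|y_i-y_j\|\le D\sum_h\|W_h\|\tanh\big(\|A_h\|D^2/4\big). \tag{10}$$

This is a sharp form of the cubic estimate in [2]. Applying the triangle inequality to all pairs of tokens yields

$$|D_{l+1}-D_l|\le\gamma_lD_l^3/4. \tag{11}$$

Under Assumption 1 it also yields

$$|D_{l+1}-D_l|\le wD_l\tanh(aD_l^2/4). \tag{12}$$

**Rank-one layers.** Take unit vectors $q,p,v$, a number $\theta$, and $|\omega|\le w$. In one head set $A=aq^\top p$, $c=\theta p$ and $W=\omega p^\top v$, and set the other heads to zero. This satisfies Assumption 1 and needs only one query-key dimension and one value dimension. With $b=0$ and $\xi_j=\langle x_j,p\rangle$, the layer is

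$$x_i\mapsto x_i+\omega\,g(a\langle x_i,q\rangle+\theta)\,v,\qquad g(s)=\frac{\sum_j\xi_je^{s\xi_j}}{\sum_je^{s\xi_j}}. \tag{13}$$

The derivative $g'(s)$ is the variance of the $\xi_j$ under weights proportional to $e^{s\xi_j}$. If the $\xi_j$ are not all equal, then $g'>0$ and $\int_{\mathbb R}g'=\max_j\xi_j-\min_j\xi_j$.

**Two clusters.** Suppose $M_0\ge1$ tokens equal $0$ and the other $M_1\ge1$ equal $De_1$. In (13), choose $q=p=v=e_1$ and $\theta=-aD/2-D^{-1}\log(M_1/M_0)$. The log-odds of attending to the second cluster are then $-aD^2/2$ for tokens of the first cluster and $aD^2/2$ for tokens of the second. After recentering with the output bias, the clusters lie at $0$ and $D'e_1$, where

$$D'=D\big(1+\omega\tanh(aD^2/4)\big). \tag{14}$$

## Appendix B: Detailed Version of Theorem 1

Theorem 1 follows from a lower bound that allows arbitrary weights, together with a construction.

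**Theorem 5.** *(a) Suppose a network (1) satisfies $D_{l+1}\ge\rho D_l$ for all $l<L$, where $0<\rho\le1$. Then*

$$D_L^{-2}\le D_0^{-2}+\frac{\Gamma_L}{2\rho^2}, \tag{15}$$

*and for every $\varepsilon\in(0,2]$,*

$$D_L^{-2}\le\max\Big\{D_0^{-2},\frac{\bar\gamma_L}{\varepsilon\rho^2}\Big\}+\frac{1+\varepsilon}{2}\Gamma_L. \tag{16}$$

*(b) Let $d\ge2$ and $a,w>0$. Suppose $D(Y)>0$ and $y_i=y_j$ whenever $x_i=x_j$. Then a finite network satisfying Assumption 1 maps $X$ exactly to $Y$.*

Interpolation by residual attention is also studied in [13]. We give a direct construction because we must merge distinct tokens within a fixed weight budget. Step II uses the idea of additive coupling layers [14].

**Proof.**

**Step I: The lower bounds.** Put $s_l=D_l^{-2}$. If $D_{l+1}\ge D_l$, then $s_{l+1}\le s_l$. Otherwise write $D_{l+1}=(1-t)D_l$. By hypothesis and (11), $1-t\ge\rho$ and $0<t\le\gamma_l/(4s_l)$. Therefore

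$$s_{l+1}-s_l=s_l\frac{t(2-t)}{(1-t)^2}\le\frac{\gamma_l}{2}\cdot\frac{1-t/2}{(1-t)^2}\le\frac{\gamma_l}{2\rho^2}. \tag{17}$$

Summing proves (15).

The function $(1-t/2)/(1-t)^2$ is convex on $[0,1/2]$ with endpoint values $1$ and $3$, so it is at most $1+4t$ there. If $s_l\ge\bar\gamma_L/\varepsilon$, then $t\le\varepsilon/4$, and hence $s_{l+1}-s_l\le(1+\varepsilon)\gamma_l/2$. If $s_l<\bar\gamma_L/\varepsilon$, then $s_{l+1}\le\bar\gamma_L/(\varepsilon\rho^2)$. Sum the increments after the last index $l<L$ of the second kind, or from $l=0$ if there is none. This proves (16).

**Step II: Writing one coordinate from another.** Let $p\perp v$ be unit vectors, and suppose the values $\xi_i=\langle x_i,p\rangle$ are not all equal. We show that, for any function $f$, finitely many layers realize

$$x_i\mapsto x_i+f(\xi_i)v. \tag{18}$$

Use (13) with $q=p$. These layers leave every $\xi_i$, and hence $g$, unchanged. By repeating them, we can take $f$ to be any finite linear combination of the functions $\xi\mapsto g(a\xi+\theta)$.

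These functions span all functions on the set of distinct values $\zeta_1,\dots,\zeta_m$ of the $\xi_i$. To see this, suppose $\sum_j\alpha_jg(a\zeta_j+\theta)=0$ for all $\theta$. Differentiating and taking Fourier transforms gives

$$\widehat{g'}(s)\sum_j\alpha_je^{\mathrm ia\zeta_js}=0.$$

The transform $\widehat{g'}$ is continuous and $\widehat{g'}(0)>0$, so the sum vanishes near $s=0$. Its derivatives at zero form a Vandermonde system, which forces $\alpha=0$. This proves (18).

**Step III: Erasing a coordinate.** Work in any orthonormal basis. Suppose the second coordinates of the tokens have empirical variance greater than $1/(aw)$. We show that the first coordinates can be made equal without changing any other coordinate.

Use (13) with $q=v=e_1$ and $p=e_2$. The function $g$ stays fixed, and $awg'(0)>1$. Choose $r>0$ such that $awg'\ge1$ on $[0,ar]$.

Take two tokens with first coordinates $\zeta$ and $\zeta+\Delta$, where $\Delta>0$, and set $\theta=-a\zeta$. A layer with $\omega<0$ reduces their gap by $|\omega|(g(a\Delta)-g(0))$. Since

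$$w\big(g(a\Delta)-g(0)\big)\ge\min\{\Delta,r\},$$

we can reduce the gap by exactly $\min\{\Delta,r\}$. Finitely many layers close it. Each update depends on a token only through its first coordinate, so equal values remain equal. After at most $M-1$ such mergers, the first coordinate is constant.

**Step IV: Reaching the target.** Choose an orthonormal basis whose first coordinate separates the distinct rows of $X$ and whose second coordinate separates the distinct rows of $Y$. Almost every basis has both properties. Let $\eta_i$ be the second coordinate of $y_i$. The $\eta_i$ are not all equal, so we can choose $\Lambda$ such that the values $\Lambda\eta_i$ have variance greater than $1/(aw)$.

Both $x_i$ and $y_i$ are functions of the first coordinate of $x_i$, and $y_i$ is a function of $\eta_i$. We may therefore proceed as follows.

1. By (18), reading coordinate 1, set coordinate 2 to $\Lambda\eta_i$ and coordinates $3,\dots,d$ to those of $y_i$.
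2. By Step III, make coordinate 1 constant.
3. Reading coordinate 2, set coordinate 1 to $\eta_i$.
4. Reading coordinate 1, set coordinate 2 to $\eta_i$.
5. Reading coordinate 2, set coordinate 1 to that of $y_i$.

The result is $Y$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

By Theorem 5(b), a number of layers independent of $L$ maps $X$ to two clusters with any prescribed positive gap $D$. To do so, send all copies of one token to $De_1$ and all other tokens to $0$. Each upper bound below starts from such a configuration.

**Part (i).** By (12), we may take $\rho=1-w$. Since $\gamma_l\le aw$, (15) gives (4). Taking $\varepsilon=L^{-1/2}$ in (16) gives $D_L^{-2}\le awL/2+O(\sqrt L)$, uniformly over the networks.

For the converse, iterate (14) with $\omega=-w$. The gap decreases to zero, the only fixed point. As $D\to0$,

$$D'^{-2}-D^{-2}=D^{-2}\Big[\big(1-w\tanh(aD^2/4)\big)^{-2}-1\Big]\to\frac{aw}{2}.$$

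Hence $D_L^{-2}/L\to aw/2$ for this network, which proves (5).

If some token occurs once in $X$, we can take $M_1=1$. The output then has one nonzero entry, so $R(X^{(L)})\le D_L$. Together with (3), this gives the constants stated after the theorem.

**Part (ii).** We use $e^{-2s}\le1-\tanh s\le2e^{-2s}$ for $s\ge0$. By (12), $D_l\le2^lD_0$ and $D_{l+1}\ge D_le^{-aD_l^2/2}$. Hence

$$D_L\ge D_0\exp(-aD_0^24^L/6).$$

For the converse, iterate (14) with $\omega=1$. The gap grows at least geometrically and satisfies $D'\ge2D(1-e^{-aD^2/2})$. The factors in parentheses therefore have a positive infinite product, and so $D_{L-1}=\Theta(2^L)$. A last layer with $\omega=-1$ gives

$$D_L\le2D_{L-1}e^{-aD_{L-1}^2/2}=\exp(-\Omega(4^L)).$$

**Part (iii).** Choose the gap so that $w\tanh(aD^2/4)\ge1$, and take $\omega=-1/\tanh(aD^2/4)$ in (14). The clusters coincide, and they remain equal in later layers. ∎

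**Corollary 1.** Sufficiency is Theorem 5(b). For necessity, (2) treats equal tokens identically, and (12) keeps the diameter positive when $w\le1$. ∎

## Appendix D: Proof of Theorem 2

Consider one layer with input diameter $D=\|x_i-x_j\|$ and output diameter $D'$. Ignoring the output bias, which does not affect differences, the attention output is $y_i=\sum_hm_{i,h}W_h$. Each $m_{i,h}$ is a convex combination of the tokens.

**Case (i).** We have $\|y_i-y_j\|\le wD$, so $D'\ge(1-w)D$.

**Case (ii).** Write $x_i+y_i=r_iu_i$ with $\|u_i\|=1$ and $1-w\le r_i\le1+w$. For any tokens $x_k,x_{k'}$,

$$\Big\|\frac{x_k}{r_i}-\frac{x_{k'}}{r_j}\Big\|^2=\Big(\frac1{r_i}-\frac1{r_j}\Big)^2+\frac{\|x_k-x_{k'}\|^2}{r_ir_j}.$$

This is largest at $(k,k')=(i,j)$. Put $v=x_i/r_i-x_j/r_j$. Then $\|v\|\ge D/(1+w)$, and convexity gives $\|m_{i,h}/r_i-m_{j,h}/r_j\|\le\|v\|$. Consequently,

$$D'\ge\|u_i-u_j\|=\Big\|v+\sum_h\Big(\frac{m_{i,h}}{r_i}-\frac{m_{j,h}}{r_j}\Big)W_h\Big\|\ge\frac{1-w}{1+w}D.$$

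**Case (iii).** Let $N(z)=z/\|z\|$. Lemma 2 gives $\|N(x_i+y_i)-N(x_j+y_i)\|\ge D/(1+w)$. The inequality $\|z-z'\|^2\ge\|z\|\|z'\|\|N(z)-N(z')\|^2$, together with (10), gives

$$\|N(x_j+y_i)-N(x_j+y_j)\|\le\frac{awD^3}{4(1-w)}.$$

Thus $\widetilde D=(1+w)D'$ satisfies $\widetilde D\ge D-\tilde\gamma D^3/4$, where $\tilde\gamma=aw(1+w)/(1-w)$. By case (ii), it also satisfies $\widetilde D\ge(1-w)D$. The calculation (17) now yields

$$D'^{-2}\le(1+w)^2\Big(D^{-2}+\frac{\tilde\gamma}{2(1-w)^2}\Big).$$

Iterating and summing the geometric series,

$$(1+w)^{-2L}D_L^{-2}\le D_0^{-2}+\frac{a(1+w)^3}{2(2+w)(1-w)^3}\le D_0^{-2}+\frac{2a}{(1-w)^3}.$$

**Case (iv).** The feedforward sub-layer retains at least a fraction $1-\lambda$ of every distance. By (17),

$$D'^{-2}\le(1-\lambda)^{-2}\Big(D^{-2}+\frac{aw}{2(1-w)^2}\Big).$$

Iterate, and use $\sum_{l\ge0}(1-\lambda)^{2l}\le1/\lambda$. ∎

## Appendix E: Proof of Theorem 3

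Condition on the information available before $G_l$ is drawn. Let $\delta=x_i-x_j$ attain $D_l>0$, and let $v$ be the difference of rows $i$ and $j$ of $F_l$. After the layer, the token difference has the law of $m+sz/\sqrt d$, where $m=\delta+v\overline W_l$, $s=\sigma\|v\|$, and $z$ is standard Gaussian. By Cauchy–Schwarz,

$$D_l\le\|m\|+\frac{\bar w}{\sigma}s\le\Big(1+\frac{\bar w^2}{\sigma^2}\Big)^{1/2}\big(\|m\|^2+s^2\big)^{1/2}.$$

Lemma 3 therefore gives

$$\mathbb P(D_{l+1}\le\rho D_l\mid\text{past})\le(K\rho)^d\quad\text{for all }\rho>0. \tag{19}$$

In particular, all $D_l$ are positive almost surely. Take $\rho=(\eta/L)^{1/d}/K$. A union bound over the layers and (16) prove (7).

For $d\ge3$, use $\rho=(l+1)^{-2/5}$ in (19). These probabilities are summable. By Borel–Cantelli, there is almost surely a random $c\in(0,1]$ such that $D_{l+1}\ge cL^{-2/5}D_l$ for all $l<L$ and all $L$.

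The boundedness hypothesis gives $\gamma_l\le C(1+\|G_l\|_F)$ for a constant $C$. The strong law of large numbers and the Gaussian tail bound then give $\Gamma_L=O(L)$ and $\bar\gamma_L=O(\sqrt{\log L})$ almost surely. With $\varepsilon=L^{-1/10}$, (16) becomes

$$D_L^{-2}\le\tfrac12\Gamma_L+O\big(L^{9/10}\sqrt{\log L}\big).\qquad∎$$

## Appendix F: Proof of Theorem 4

For $Y\in\mathbb R^{k\times d}$ of rank $k$, define

$$\Psi_1(Y)=\operatorname{vol}(Y)^{-(d-k-1)},\qquad\Psi_2(Y)=\frac{\mathbb E_u\big[(u(YY^\top)^{-1}u^\top)^{n/2}\big]}{\operatorname{vol}(Y)},$$

where $u$ is uniform on the unit sphere of $\mathbb R^k$. We use $\Psi_1$ for part (i) and $\Psi_2$ for part (ii). The first potential is classical for Wishart processes [15]. Gram determinants and hitting arguments have been applied to deep networks in [16] and [17], respectively.

**Step I: Perturbing one row.** We show that adding centered isotropic Gaussian noise to one row does not increase either potential in expectation. Both potentials are invariant under $Y\mapsto OY$ for orthogonal $O$, so it suffices to treat the first row $y$.

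Let $Z$ contain the other rows, and let $y^\perp$ be the projection of $y$ onto the orthogonal complement of their span. This complement has dimension $m=d-k+1\ge3$. With $r=\|y^\perp\|$, we have $\operatorname{vol}(Y)=r\operatorname{vol}(Z)$, where an empty matrix has volume one. Thus $\Psi_1$ is a multiple of $r^{2-m}$, and Lemma 4(a) and (b) apply.

For $\Psi_2$, note that $n=m-3$, and fix $u=(u_1,u_2)$ with $u_1$ scalar. The Schur complement formula gives

$$u(YY^\top)^{-1}u^\top=\|p\|^2+\frac{(u_1-\langle y,p\rangle)^2}{r^2},\qquad p=u_2(ZZ^\top)^{-1}Z.$$

If $p=0$, the term of $\Psi_2$ indexed by $u$ is again a multiple of $r^{2-m}$. Otherwise put $\zeta=(\langle y,p\rangle-u_1)/\|p\|$ and $z=(y^\perp,\zeta)\in\mathbb R^{m+1}$. Since $p$ lies in the row space of $Z$, isotropic noise in $y$ induces isotropic noise in $z$. The term indexed by $u$ is a multiple of

$$h(z)=\|z\|^{m-3}r^{2-m}.$$

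This is the Kelvin transform in $\mathbb R^{m+1}$ of $z\mapsto r^{2-m}$, so it is harmonic where $r>0$. Also $h\ge1/r$, so it extends continuously by $+\infty$ where $r=0$. Lemma 4(a) applies to $h$, and averaging over $u$ proves the claim.

**Step II: Perturbing all rows.** Given the past, $Y_{l+1}=Y_l+CG_l$ with the fixed matrix $C=\sigma TF_l/\sqrt d$. Choose an orthogonal $O$ such that $OCC^\top O^\top$ is diagonal. The rows of $OCG_l$ are independent isotropic Gaussians, possibly zero. Add them to $OY_l$ one at a time. Full rank is preserved almost surely, and Step I applies to each addition. Hence $\Psi_1(Y_l)$ and $\Psi_2(Y_l)$ are nonnegative supermartingales.

**Step III: Conclusion.** Part (i) is Lemma 4(c) applied to $\Psi_1$. For the diameter, take $T=e_i-e_j$ for a pair attaining $D_0$.

For part (ii), let $j=\lfloor n/2\rfloor\ge n/3$. Then

$$\mathbb Eu_1^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{k+2i}\ge\frac{j!}{d^j}\ge\Big(\frac{j}{ed}\Big)^j\ge\Big(\frac n{9d}\Big)^j.$$

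Jensen's inequality gives $\mathbb E|u_1|^n\ge(n/(9d))^{n/2}$. Keeping only the top eigendirection of $(Y_lY_l^\top)^{-1}$, and using $\operatorname{vol}(Y_l)\le\sigma_{\min}(Y_l)\|Y_l\|^{k-1}$, we obtain

$$\Psi_2(Y_l)\ge\Big(\frac n{9d}\Big)^{n/2}\sigma_{\min}(Y_l)^{-(n+1)}\|Y_l\|^{-(k-1)}.$$

Also $\Psi_2(Y_0)\le\sigma_0^{-(n+k)}$. By Lemma 4(c), with probability at least $1-t^n$ we have $\Psi_2(Y_l)\le t^{-n}\Psi_2(Y_0)$ for all $l$. On this event,

$$\sigma_{\min}(Y_l)^{n+1}\|Y_l\|^{k-1}\ge\Big(\frac t3\sqrt{\frac nd}\Big)^n\sigma_0^{n+k}.$$

The quantity in parentheses is less than one, so taking $(n+1)$-th roots gives (8). ∎

## Appendix G: Technical Tools

The first lemma rests on the known comparison between total variation and Hilbert's projective metric; see [18]. We include a proof.

**Lemma 1.** *Let $p=\phi_s(f)$ and $q=\phi_s(f')$, where the entries of $f-f'$ lie in an interval of length $s$. Then $\|(p-q)X\|\le D(X)\tanh(s/4)$.*

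**Proof.** For any nonempty proper set $S$ of indices, the log-odds of $S$ under $p$ and $q$ differ by at most $s$. The increase of the logistic function over an interval of length $s$ is largest when the interval is centered at zero, where it equals $\tanh(s/4)$. Thus the total variation distance $\tau$ between $p$ and $q$ is at most $\tanh(s/4)$. Write $p-q=\tau(p^+-p^-)$ for probability vectors $p^\pm$. Both $p^+X$ and $p^-X$ lie in the convex hull of the tokens, which has diameter $D(X)$. ∎

**Lemma 2.** *For unit vectors $x,x'$ and $\|y\|<1$,*

$$\|N(x+y)-N(x'+y)\|\ge\frac{\|x-x'\|}{1+\|y\|}.$$

**Proof.** Write $x+y=ru$ and $x'+y=r'u'$ with unit vectors $u,u'$ and $r,r'>0$. Put $\kappa=1-\|y\|^2$, $P=rr'$ and $E=\|u-u'\|$. The equation $\|ru-y\|=1$ reads $r-\kappa/r=2\langle u,y\rangle$, and likewise for $r'$. Subtracting and adding gives

$$(r-r')(1+\kappa/P)=2\langle u-u',y\rangle,\qquad(r+r')(1-\kappa/P)=2\langle u+u',y\rangle.$$

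If $E=0$, then $r=r'$ and $x=x'$. Otherwise apply Bessel's inequality to the orthogonal vectors $u-u'$ and $u+u'$. Using $\|u+u'\|\le2$ and $(r+r')^2\ge4P$, we get

$$\frac{(r-r')^2(P+\kappa)^2}{4E^2P^2}\le1-\kappa-\frac{(P-\kappa)^2}{4P}=1-\frac{(P+\kappa)^2}{4P}.$$

Hence $\|x-x'\|^2=(r-r')^2+PE^2\le E^2\big(2P/(P+\kappa)\big)^2$. Finally, $P\le(1+\|y\|)^2$ implies $2P/(P+\kappa)\le1+\|y\|$. ∎

**Lemma 3.** *Let $z$ be standard Gaussian in $\mathbb R^d$, let $m\in\mathbb R^d$ and $s\ge0$ be not both zero, and let $r>0$. Then*

$$\mathbb P\big(\|m+sz/\sqrt d\|\le r\big)\le\Big(\frac{er^2}{\|m\|^2+s^2}\Big)^{d/2}.$$

**Proof.** Apply Markov's inequality to $\exp\big(-d\|m+sz/\sqrt d\|^2/(2r^2)\big)$ and evaluate the Gaussian integral. The probability is at most

$$\Big[\frac{er^2}{r^2+s^2}\exp\Big(-\frac{\|m\|^2}{r^2+s^2}\Big)\Big]^{d/2}.$$

Now use $e^{-t}\le1/(1+t)$. ∎

**Lemma 4** (Classical facts).

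*(a) If $h:\mathbb R^m\to[0,\infty]$ is continuous, and harmonic wherever it is finite, then it dominates its spherical averages. Hence $\mathbb Eh(x+sz)\le h(x)$ for standard Gaussian $z$ and every $s\ge0$.*

*(b) For $m\ge3$, the function $\|x\|^{2-m}$ is harmonic on $\mathbb R^m\setminus\{0\}$. If $h$ is harmonic on an open subset of $\mathbb R^m\setminus\{0\}$, its Kelvin transform $\|x\|^{2-m}h(x/\|x\|^2)$ is harmonic on the inverted set.*

*(c) (Ville's inequality) A nonnegative supermartingale $(S_l)$ satisfies $\mathbb P(\sup_lS_l\ge\alpha)\le\mathbb ES_0/\alpha$ for every $\alpha>0$.*
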